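# Discovering Unexpected Patterns with a Nearly Optimal Sample for Every Bayesian Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian network over $m$ attributes describes what a user believes about a domain. The task is to find, up to an error $\varepsilon$, the $n$ attribute sets on which a large database contradicts the network most strongly. For arbitrary databases, the known guarantees require a sample that is linear in $m$. We show that the necessary sample size is governed by the network alone, and we determine it for every network, up to logarithmic factors and a constant factor in $\varepsilon$. One algorithm attains all of these bounds. It uses the network only through sampling and assumes nothing about the data. For binary networks whose conditional probabilities are at most $1-\gamma$, it finds an approximately most interesting set with confidence $1-\delta$ from $O\big((\gamma^{-1}\log(2+\gamma m)+\log\frac1\delta)/\varepsilon^2\big)$ records. When $\gamma m$ is large, this is optimal up to a constant factor.

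**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications, Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian Networks, Unexpected Patterns, Sampling, Lower Bounds

## 1. INTRODUCTION

A discovered pattern is of little use if the user could have predicted it. When the user's knowledge is a Bayesian network, the surprise caused by an itemset can be measured by the difference between its frequency in the data and its probability in the network [7].

Jaroszewicz and Scheffer [5] showed that the approximately most interesting attribute sets can be found without exact inference and without a pass over the database. For $m$ attributes with bounded domains, their algorithm AprioriBNS draws $O(m\varepsilon^{-2}\log\frac1\delta)$ records. Uniform convergence bounds lower this to $O((m+\log\frac1\delta)/\varepsilon^2)$, and further for favorable databases.

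These analyses estimate the database frequency of every itemset, and on some databases that takes $\Omega(m)$ records. Consider the $m$ binary records that contain exactly one zero. After at most $m/2$ draws, take the itemset that sets to one every attribute whose zero has not been seen. Its sample frequency is 1, and its true frequency is at most $1/2$.

We show that the background knowledge itself removes this obstacle. We associate with each network a *width* $W$, which measures how many items are needed to approximate the probability of an itemset. It is always $O(m)$, and it is constant for large classes of networks with arbitrary graphs. Writing $M$ for the number of attribute-value pairs, and fixing $n$ and $\delta$, our results are the following.

1. For every network and every database, $O(W\log M/\varepsilon^2)$ records suffice. The algorithm does not need to know $W$. For fixed $W$ and $\varepsilon$ it runs in polynomial time (Theorem 1).
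2. For each individual network, no algorithm can do substantially better on all databases, even if it is designed for that network (Theorem 2).
3. For binary networks whose conditional probabilities are bounded away from 1, the upper bound is optimal up to a constant factor (Theorem 3).

For networks of bounded width, the dependence on $m$ thus drops from linear to logarithmic.

Section 2 reviews earlier work, and Section 3 defines the problem and the width. Section 4 presents the algorithm and the main theorem. Section 5 gives lower bounds and examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

The interestingness measure is due to Jaroszewicz and Simovici [7]. The approximate discovery problem and the guarantee that we improve are Definition 3 and Theorem 1 of [5]; see also the journal version [6]. Němeček et al. [12] study the largest interestingness value under the name *maximum subgroup discrepancy* and prove a sample bound that is linear in the number of attributes.

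Sampling for frequent itemsets was analyzed by Toivonen [17]. Later bounds cover the top itemsets of bounded length [15], or depend on the VC dimension [16] or the Rademacher average [14] of the itemsets in the database. The last two kinds control all frequencies at once, so they cannot give fewer than $\Omega(m)$ records for the database of Section 1.

The closest result that depends only on a reference distribution is that of Bun, Desai and Ferreira Pinto [3]. They test whether data follow the reference exactly or differ from it on some member of a given function class. They show that the Rademacher complexity under the reference determines the sample size up to a quadratic gap. Their tester may reject as soon as the data look more complex than the reference. A discovery algorithm has to return nearly best patterns in that case too. In optimal transport, it is known that the difficulty of comparing two distributions can be governed by the simpler one [4].

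Our proofs use several existing ideas. Approximating an itemset by a short subset underlies the free-sets of Boulicaut et al. [2]. Our search tree follows the container algorithm of Kleitman and Winston [9], and its analysis follows that of greedy set cover [8]. We also use chaining with brackets [13], a Rademacher bound with a single draw of signs [10], and a variant of Toivonen's negative border [17]. The lower bounds use Assouad's method and change of measure [18], and a randomly supported distribution as in [3]. The main new steps are Lemma 5, which transfers the network's brackets to an arbitrary database, and the extraction of a hard instance from an arbitrary network in Appendix B.

## 3. PROBLEM SETTING

Let $Z$ be a set of $m\ge2$ attributes, each with a finite domain of at least two values. We write $P$ for the distribution of a random database record and $Q$ for the joint distribution of the network. Independent records can be drawn from both.

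An *item* is an attribute-value pair. Let $\Omega$ be the set of items and $M=|\Omega|\ge2m$. A *pattern* is any subset $c\subseteq\Omega$. We write $[c]$ for the set of records that contain all items of $c$, and $\mu(c)=\mu([c])$ for a measure $\mu$. We put $\|\mu-\nu\|=\max_c|\mu(c)-\nu(c)|$.

An *itemset* is a nonempty pattern with at most one item per attribute. Its set of attributes is $\mathrm{att}(c)$. All distributions agree on patterns that are not itemsets: the empty pattern has probability 1, and the others have probability 0.

**Definition 1** ([7, 5]). *The interestingness of a nonempty attribute set $I$ is*
$$\mathcal I(I)=\max_{c:\ \mathrm{att}(c)=I}|P(c)-Q(c)|.$$

**Definition 2** ([5]). *Let $1\le n<2^m$ and $\varepsilon,\delta\in(0,1)$. A* solution *is a collection $H$ of $n$ nonempty attribute sets such that*
$$\mathcal I(I')\le\min_{I\in H}\mathcal I(I)+\varepsilon\qquad\text{for all }I'\notin H.\tag{1}$$
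*The $n$ approximately most interesting attribute sets problem asks for a solution with probability at least $1-\delta$.*

The next two definitions do not involve the database.

**Definition 3.** *The* generator length *$k_\mu(u)$ of a distribution $\mu$ is the least integer $k\ge1$ such that every pattern $c$ has a subset $s$ with $|s|\le k$ and $\mu(s)-\mu(c)\le u$.*

**Definition 4.** *The* width *and the* peak width *of $\mu$ at accuracy $\varepsilon$ are*
$$W_\mu(\varepsilon)=\Big(\sum_u\sqrt{u\,k_\mu(u)}\Big)^2,\qquad d_\mu(\varepsilon)=\max_u\ u\,k_\mu(u),$$
*where $u$ ranges over those of the numbers $1,\frac12,\frac14,\dots$ that are at least $\varepsilon$.*

An itemset has at most $m$ items, and a contradictory pattern contains a contradictory pair. Hence $k_\mu(u)\le m$, and
$$1\le d_\mu(\varepsilon)\le W_\mu(\varepsilon)\le\min\Big\{12m,\ \big(1+\log_2\tfrac1\varepsilon\big)^2d_\mu(\varepsilon)\Big\}.\tag{2}$$

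Our bounds use the function
$$\Lambda(w)=w\ln(2+M/w),\qquad\Lambda(0)=0.$$
It is increasing, and $\Lambda(\lambda w)\le\lambda\Lambda(w)$ for $\lambda\ge1$. For $w\ge1$ we have $\ln M\le\Lambda(w)\le w\ln(2+M)$.

## 4. DISCOVERY OF INTERESTING ATTRIBUTE SETS FROM SMALL SAMPLES

Table 1 shows the algorithm, which we call BracketBNS. We first describe its data structure and its idea, and then state the main theorem.

The *bracket tree* $T(\mu,u)$ is a binary tree whose nodes are pairs $(s,t)$ of patterns with $s\subseteq t$. We call $s$ and $t$ the *endpoints* of the node and $\mu(s)-\mu(t)$ its *gap*. The root is $(\emptyset,\Omega)$ and has gap 1. A node with gap at most $u$ is a leaf. At any other node, choose the item $x\in t\setminus s$ that minimizes $\mu(s\cup\{x\})$, breaking ties by a fixed order. The two children are $(s\cup\{x\},t)$, an *inclusion*, and $(s,t\setminus\{x\})$.

Gaps do not increase along a path. Each pattern $c$ determines one path from the root to a leaf, made of the nodes with $s\subseteq c\subseteq t$. Decreasing $u$ extends the tree. For $\eta=2^{-J}$, the *cost* of the tree is
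$$\Gamma(\mu,\eta)=\Big(\sum_{j=1}^J\sqrt{2^{-j}\ln|T(\mu,2^{-j})|}\Big)^2,$$
where $|T|$ is the number of nodes. In particular,
$$|T(\mu,\eta)|\le e^{\Gamma(\mu,\eta)/\eta}.\tag{3}$$

---

**Table 1: BracketBNS**

**Input:** sampling access to the network and the database, and parameters $n,\varepsilon,\delta$. The absolute constant $C_0$ is fixed in Appendix A.

1. **Let** $\eta$ be the largest power of two with $\eta\le\varepsilon/17$. **Let** $a=\lceil\log_2n\rceil$, $B_0=\ln(10/\delta)$, and $B\leftarrow B_0$.
2. **Repeat:**
   - (a) **Draw** $\lceil C_0B/\eta^2\rceil$ fresh records from the network. Let $R$ be their empirical distribution.
   - (b) **Grow** $T(R,\eta)$, giving up if it exceeds $e^{B/\eta}$ nodes.
   - (c) **If** the tree is complete and $\Gamma(R,\eta)\le B$, **then break**. Otherwise double $B$.
3. **Let** the candidate family $\mathcal C$ consist of all itemsets that differ in at most $a$ items from an endpoint of a leaf.
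4. **Draw** $\big\lceil C_0\big((B+\ln(nm))/\eta^2+\ln(1+|\mathcal C|)/\eta\big)\big\rceil$ records from the database. Let $\hat P$ be their empirical distribution.
5. **Let** $L(I)$ be the largest value of $|\hat P(c)-R(c)|$ over $c\in\mathcal C$ with $\mathrm{att}(c)=I$, or 0 if there is no such $c$. **Return** $n$ attribute sets with the largest scores $L$.

---

Step 2 samples the network until the tree certifies that the sample is large enough. Step 3 then fixes the candidates before any data are read. To see why endpoints are the right candidates, let $c$ belong to the leaf $(s,t)$. The network gives $s$, $c$ and $t$ almost the same probability. If $c$ is unexpectedly frequent, then so is $s$. If $c$ is unexpectedly rare, then so is $t$.

A union bound over the candidates could cost a further factor $1/\varepsilon$. We avoid it by the following observation. If $c$ maximizes $P(c)-Q(c)$, then for every $s\subseteq c$,
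$$P([s]\setminus[c])\le Q([s]\setminus[c]).$$
So around an optimal pattern, events that are rare in the network are also rare in the database, and rare events are estimated with small variance. Lemma 5 extends this to all candidates and all $n$.

**Theorem 1.** *Let the network, the database and the parameters $n,\varepsilon,\delta$ be arbitrary, and let $W=W_Q(\varepsilon/1100)$. With probability at least $1-\delta$, BracketBNS returns a solution, draws*
$$N=O\left(\frac{W\log(2+M/W)+\log(n/\delta)}{\varepsilon^2}+\frac{\Lambda(\lceil\log_2n\rceil)}{\varepsilon}\right)\tag{4}$$
*records from the network and the database together, and otherwise uses time $N\cdot M^{O(W/\varepsilon+\log n)}$. It always terminates, and it never draws more than $O((\Lambda(m)+\log\frac1\delta)/\varepsilon^2)$ records. All implied constants are absolute.*

Appendix A contains the proof. We close this section with three remarks.

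First, the last term of (4) is dominated by the preceding one whenever $n\le2^{W/\varepsilon}$.

Second, for $n=1$ the largest score is within $\varepsilon$ of $\max_I\mathcal I(I)$. So (4) also bounds the sample needed to estimate the maximum subgroup discrepancy of [12].

Third, $\Lambda(m)=O(m)$ for bounded domains, so the algorithm never exceeds the order of the uniform convergence bound. The same can be arranged for unbounded domains. If three or more records are shattered by the sets $[c]$, then each of them is the only one to miss some item, and these items belong to different attributes. The VC dimension is therefore at most $m$, and $O((m+\log\frac1\delta)/\varepsilon^2)$ records estimate all frequencies to within $\varepsilon/4$ with probability $1-\delta$ [11]. One can switch to these estimates whenever BracketBNS would exceed that budget.

## 5. LOWER BOUNDS AND EXAMPLES

We now ask whether the width is the right quantity. Let $N^*(Q,n,\varepsilon,\delta)$ be the least $N$ for which some algorithm, on every database, returns a solution after at most $N$ database draws with probability at least $1-\delta$. This algorithm may know $Q$ exactly and may use unlimited computation.

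**Theorem 2.** *There is an absolute constant $C$ with the following property. For every network, every $\varepsilon\le1/C$, and every $n$ with $d_Q(C\varepsilon)\ge C\ln(2n)$,*
$$N^*(Q,n,\varepsilon,\tfrac13)\ge\frac{d_Q(C\varepsilon)}{C^3\varepsilon^2}.$$

The proof is in Appendix B. For fixed $n$ and $\varepsilon\le1/C$, Theorems 1 and 2 and Equation (2) give, for *every* network,
$$\frac{d_Q(C\varepsilon)-C\ln(2n)}{C^3\varepsilon^2}\ \le\ N^*(Q,n,\varepsilon,\tfrac13)\ \le\ O\Big(\frac{d_Q(\varepsilon/1100)}{\varepsilon^2}\,\log M\,\log^2\frac1\varepsilon\Big).\tag{5}$$

Three families of networks illustrate the range of the width.

*Noisy networks.* Call a network $\gamma$-noisy if every entry of its conditional probability tables is at most $1-\gamma$. The graph is unrestricted. Drawing the attributes in topological order shows that $Q(s)\le(1-\gamma)^{|s|}$. Hence $k_Q(2^{-j})\le(j+1)/\gamma$, and the width is $O(1/\gamma)$ at every accuracy. If $b$ nodes are exempt from the condition, the same argument gives width $O(b+1/\gamma)$.

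*Parity networks.* Let each node be an independent fair bit or the parity of its parents. Adding an item to a pattern either preserves its probability or at least halves it. Hence $k_Q(2^{-j})\le j+1$ and the width is $O(1)$, however many nodes are deterministic.

*Rare independent events.* Let the attributes be independent bits, each equal to zero with probability $1/m$. The all-ones itemset shows that $k_Q(1/8)>m/2$. Hence $d_Q(\varepsilon)\ge m/16$ for $\varepsilon\le1/8$, and a sample linear in $m$ is necessary.

For noisy networks, the logarithmic gap in (5) can be closed.

**Theorem 3.** *Let $0<\gamma\le1/2$, $\gamma m\ge360^2$, $\varepsilon\le1/24$, $\delta\le1/3$, and $n\le\min\{(\gamma m)^{1/(48\gamma)},2^{1/(\gamma\varepsilon)}\}$. The maximum of $N^*(Q,n,\varepsilon,\delta)$ over all $\gamma$-noisy networks with $m$ binary attributes is*
$$\Theta\left(\frac{\gamma^{-1}\log(\gamma m)+\log(1/\delta)}{\varepsilon^2}\right),$$
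*and BracketBNS attains this bound.*

The proof is in Appendix C. In particular, the factor $\log(2+M/W)$ in (4) cannot be removed.

## 6. CONCLUSION

We studied how many records are needed to find the approximately most interesting attribute sets when nothing is assumed about the database. The answer is governed by the width of the network. BracketBNS adapts to the width without knowing it, is nearly optimal for every network, and is optimal up to a constant factor over noisy binary networks.

For an individual network, the bounds in (5) still differ by logarithmic factors and a constant rescaling of $\varepsilon$. We do not know whether the last term of (4) is needed for very large $n$. Our constants are large, and we make no claim about empirical performance.

## 7. REFERENCES

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: A condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery*, 7:5–22, 2003.

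[3] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

[4] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.

[5] S. Jaroszewicz and T. Scheffer. Fast discovery of unexpected patterns in data, relative to a Bayesian network. In *Proceedings of KDD*, 2005.

[6] S. Jaroszewicz, T. Scheffer, and D. Simovici. Scalable pattern mining with Bayesian networks as background knowledge. *Data Mining and Knowledge Discovery*, 18:56–100, 2009.

[7] S. Jaroszewicz and D. Simovici. Interestingness of frequent itemsets using Bayesian networks as background knowledge. In *Proceedings of KDD*, 2004.

[8] D. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[9] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

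[10] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

[11] Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

[12] J. Němeček, M. Kozdoba, I. Kryvoviaz, T. Pevný, and J. Mareček. Bias detection via maximum subgroup discrepancy. In *Proceedings of KDD*, 2025.

[13] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15:897–919, 1987.

[14] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *Proceedings of KDD*, 2020.

[15] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. Mining top-K frequent itemsets through progressive sampling. arXiv:1006.5235, 2010.

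[16] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Transactions on Knowledge Discovery from Data*, 8(4), 2014.

[17] H. Toivonen. Sampling large databases for association rules. In *Proceedings of VLDB*, 1996.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# APPENDIX

## A. PROOF OF THEOREM 1

Section A.1 bounds the sample size and the running time, and Section A.2 proves correctness. Table 2 collects the notation.

**Table 2: Notation for Appendix A**

| Symbol | Meaning |
|---|---|
| $u_j$ | $2^{-j}$, with $\eta=u_J$ and $J\ge1$ |
| $T_j,\ h_j$ | $T(\mu,u_j)$ and $\ln\lvert T_j\rvert$, for the distribution $\mu$ under discussion |
| $(s_j,t_j)$ | the leaf of $T_j$ on the path of a given pattern; $(s_0,t_0)$ is the root |
| link of level $j$ | an event $[f]\setminus[f']$, where $f$ and $f'$ are endpoints of nodes of $T_j$ |
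| $C_1,\ C_0$ | $C_1=240^2$ and $C_0=512\,C_1$ |

Call a random nonnegative measure $\tilde\nu$ an *$N$-estimate* of a distribution $\nu$ if, for every fixed event $E$ and every $y>0$,
$$\Pr\Big[|\tilde\nu(E)-\nu(E)|>\sqrt{2\nu(E)y/N}+y/N\Big]\le2e^{-y}.\tag{6}$$
By Bernstein's inequality [1], the empirical distribution of $N$ independent draws is an $N$-estimate.

We also use McDiarmid's inequality [1]. Suppose that $V$ is a function of $K$ independent variables, each of which can change it by at most $b$. Then, for $\lambda,z>0$,
$$\mathbb E\,e^{\lambda(V-\mathbb EV)}\le e^{\lambda^2Kb^2/8},\qquad\Pr[V-\mathbb EV>z]\le e^{-2z^2/(Kb^2)}.\tag{7}$$

### A.1 The Network Determines the Sample Size

Lemmas 1 to 3 hold for any distribution $\mu$ and any $\eta=2^{-J}$.

**Lemma 1.** *There is an absolute constant $C_2$ such that $\Gamma(\mu,\eta)\le C_2\Lambda(w)$ for all $w\ge W_\mu(\eta/2)$.*

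*Proof.* Write $k_i=k_\mu(u_i)$. Say that a node is in phase $i$ if its gap lies in $(u_i,u_{i-1}]$.

Let $(s,t)$ be in phase $i$. Choose $t'\subseteq t$ with $|t'|\le k_{i+1}$ and $\mu(t')\le\mu(t)+u_{i+1}$. Then
$$\mu(s)-\mu(s\cup t')\ge\mu(s)-\mu(t')>u_i-u_{i+1}=u_{i+1}.$$
By the union bound, adding some single item of $t'\setminus s$ lowers $\mu(s)$ by more than $u_{i+1}/k_{i+1}$. The inclusion at this node lowers the gap by at least as much. The interval $(u_i,u_{i-1}]$ has length $2u_{i+1}$, so a path has at most $2k_{i+1}$ inclusions in phase $i$.

A path has at most $M$ steps, and a leaf is determined by the positions of its inclusions. For $1\le\ell\le M$, there are at most $(eM/\ell)^\ell$ sets of at most $\ell$ positions. This applies because $2k_{i+1}\le2m\le M$. The tree has fewer than twice as many nodes as leaves, so
$$h_j\le3\sum_{i=2}^{j+1}k_i\ln\frac{eM}{k_i}\le3\sum_{i=2}^{j+1}\big(k_i\ln(2+M/w)+w\big).$$
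The second inequality uses $k\ln(ew/k)\le w$. Now take square roots termwise and use $\sum_{j\ge i-1}\sqrt{u_j}\le5\sqrt{u_i}$:
$$\sqrt{\Gamma(\mu,\eta)}\le5\sqrt3\sum_{i=2}^{J+1}\Big(\sqrt{u_ik_i\ln(2+M/w)}+\sqrt{u_iw}\Big)\le5\sqrt3\big(\sqrt{\Lambda(w)}+2\sqrt w\big).$$
The lemma follows because $w\le\Lambda(w)/\ln2$. ∎

In the next lemma, the tree belongs to $\mu$, but the estimated distribution $\nu$ is arbitrary.

**Lemma 2.** *Let $y\ge1$ and $N\ge C_1(\Gamma(\mu,\eta)+y)/\eta^2$, and let $\tilde\nu$ be an $N$-estimate of $\nu$. With probability at least $1-e^{-y}$, the following holds for all $g\ge0$ and all links $E_1,\dots,E_J$ of levels $1,\dots,J$. If $\nu(E_j)\le2u_j+g$ for every $j$, then*
$$\sum_{j=1}^J|\tilde\nu(E_j)-\nu(E_j)|\le\frac{\eta+g}4.$$

*Proof.* There are at most $4e^{2h_j}$ links of level $j$, including the empty event. Apply (6) to each of them with $y_j=2h_j+y+3j$. The total failure probability is at most $8e^{-y}\sum_{j\ge1}e^{-3j}\le e^{-y}$.

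Put $\tau_j=\sqrt{u_jy_j/N}$ and $\Gamma=\Gamma(\mu,\eta)$. We have
$$\sum_j\sqrt{u_jy_j}\le\sqrt{2\Gamma}+3\sqrt y+15\le20\sqrt{\Gamma+y},$$
so $\sum_j\tau_j\le\eta/12$. In particular $\tau_j\le u_j$, and hence $y_j/N=\tau_j^2/u_j\le\tau_j$. Using $\sqrt{2z}\le1+z/2$,
$$|\tilde\nu(E_j)-\nu(E_j)|\le\tau_j\Big(\sqrt{2\nu(E_j)/u_j}+1\Big)\le\tau_j\Big(2+\frac{\nu(E_j)}{2u_j}\Big)\le3\tau_j\Big(1+\frac g\eta\Big).$$
Summing over $j$ gives the claim. ∎

**Lemma 3.** *Let $y$ and $N$ be as in Lemma 2, and let $\tilde\mu$ be an $N$-estimate of $\mu$. Then $\|\tilde\mu-\mu\|\le2\eta$ with probability at least $1-e^{-y}$.*

*Proof.* Assume the event of Lemma 2 with $\nu=\mu$, and take any pattern $c$. Since $[t_0]=\emptyset$, the event $[t_J]$ is the disjoint union of the links $[t_j]\setminus[t_{j-1}]$. The $j$-th of them lies in $[s_{j-1}]\setminus[t_{j-1}]$, so its mass is at most $2u_j$. Hence $|\tilde\mu(t_J)-\mu(t_J)|\le\eta/4$.

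The remainder $[c]\setminus[t_J]$ lies in the link $[s_J]\setminus[t_J]$. This link has $\mu$-mass at most $\eta$, and therefore $\tilde\mu$-mass at most $5\eta/4$. So the two masses of the remainder differ by at most $5\eta/4$. ∎

**Theorem 4.** *The sample bound (4) and the time bound of Theorem 1 hold with probability at least $1-\delta/10$. The termination claim and the worst-case sample bound hold always.*

*Proof.* By (3), the loop ends in the first round with $\Gamma(R,\eta)\le B$. Suppose that it ends with budget $B$. The budgets double, so $O(B/\eta^2)$ network records have been drawn. Also by (3),
$$\ln(1+|\mathcal C|)=O(B/\eta+\Lambda(a)).$$
The total number of records is therefore
$$O\big((B+\ln(nm))/\varepsilon^2+\Lambda(a)/\varepsilon\big).\tag{8}$$

By Lemma 1 and (2), the loop ends at the latest when $B\ge C_2\Lambda(12m)$. Since $a\le m$, Equation (8) gives the worst-case bound.

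Now put $w=2W$, and let $B^*$ be the first budget that is at least $C_2\Lambda(w)$. Since $\eta/32>\varepsilon/1100$, Lemma 1 gives $\Gamma(Q,\eta/16)\le B^*$. If the round with budget $B^*$ is reached, apply Lemma 3 to $Q$ with accuracy $\eta/16$ and $y=B^*$. The choice $C_0=512C_1$ makes the sample large enough. So $\|R-Q\|\le\eta/8$ with probability at least $1-\delta/10$.

In that case $k_R(u)\le k_Q(u/2)$ for all $u\ge\eta/2$, and so
$$W_R(\eta/2)\le2W_Q(\eta/4)\le w.$$
By Lemma 1, $\Gamma(R,\eta)\le C_2\Lambda(w)\le B^*$, and the loop ends. Inserting $B^*\le B_0+2C_2\Lambda(w)$ and $\ln m\le\Lambda(w)$ into (8) gives (4).

On the same event, every tree that is grown has $O(e^{C_2\Lambda(w)/\eta})=M^{O(W/\varepsilon)}$ nodes. This follows from step 2(b) for budgets below $B^*$, and from (3) for $B^*$. Each leaf yields at most $2(M+1)^a$ candidates. Each node and each candidate is processed in time $N\cdot M^{O(1)}$, and only attribute sets of candidates need to be scored. This gives the time bound. ∎

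### A.2 BracketBNS Returns a Solution

We first show that the loop is unlikely to stop with an inaccurate network sample.

**Lemma 4.** *In a round with budget $B$, the probability that both $\Gamma(R,\eta)\le B$ and $\|R-Q\|>5\eta$ is at most $2e^{-B}$.*

*Proof.* Let $X_1,\dots,X_N$ be the records of the round, and let $\rho_1,\dots,\rho_N$ be independent uniform signs. Let $\tilde R$ be the nonnegative measure that puts mass $(1+\rho_i)/N$ on each $X_i$.

Given the records, $\tilde R(E)-R(E)$ is a sum of $NR(E)$ independent terms $\pm1/N$. By (7), $\tilde R$ is an $N$-estimate of $R$. So whenever $\Gamma(R,\eta)\le B$, Lemma 3 gives $\|\tilde R-R\|\le2\eta$, except with conditional probability $e^{-B}$.

Let $V=\|R-Q\|-2\|\tilde R-R\|$. The symmetrization inequality [1] states that $\mathbb EV\le0$. Changing one pair $(X_i,\rho_i)$ changes $V$ by at most $5/N$. Hence $\Pr[V>\eta]\le e^{-2N\eta^2/25}\le e^{-B}$. Outside the two exceptional events, $\Gamma(R,\eta)\le B$ implies $\|R-Q\|\le5\eta$. ∎

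From now on we condition on step 2, so that $R$, its tree and $\mathcal C$ are fixed. Put
$$\Delta(c)=P(c)-R(c),\qquad\mathcal I_R(I)=\max_{\mathrm{att}(c)=I}|\Delta(c)|.$$
Let $G$ be a fixed collection of $n$ attribute sets with the largest values of $\mathcal I_R$, and let $v=\min_{I\in G}\mathcal I_R(I)$. None of these objects depends on $\hat P$.

The next lemma says that a candidate can be estimated badly only if it lies far below the threshold $v$.

**Lemma 5.** *With probability at least $1-3\delta/10$, every $c\in\mathcal C$ satisfies*
$$|\hat P(c)-P(c)|\le\eta+\tfrac12\max\{0,\ v-|\Delta(c)|\}.\tag{9}$$

*Proof.* Let $N$ be the sample size of step 4.

*The border.* Let $G^+$ consist of the members of $G$ and all nonempty attribute sets that differ from one of them in a single attribute. Then $|G^+|\le n(m+1)$.

For a fixed $I$, let $V_I$ be the largest error $|\hat P(c)-P(c)|$ over the itemsets on $I$. These itemsets partition the records, so $\mathbb EV_I^2\le\sum_cP(c)/N=1/N$. By (7) and the union bound, except with probability $\delta/10$,
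$$V_I\le\frac1{\sqrt N}+\sqrt{\frac{B_0+\ln|G^+|}{2N}}\le\frac\eta4\qquad\text{for all }I\in G^+.\tag{10}$$
A pattern with $|\Delta|>v$ is an itemset whose attribute set lies in $G$. For such candidates, (10) implies (9).

*The route to a candidate.* Now let $g=v-|\Delta(c)|\ge0$. We define a monotone sequence of patterns that ends in $c$.

- If $\Delta(c)\ge0$, put $\sigma=1$ and $f_j=s_j$. List the endpoints $s$ along the path of $c$, and then add the items of $c\setminus s_J$ one at a time.
- If $\Delta(c)<0$, put $\sigma=-1$ and $f_j=t_j$. List the endpoints $t$ along the path of $c$, and then delete the items of $t_J\setminus c$ one at a time.

Consecutive members differ in at most one item. Every member $f$ satisfies
$$P([f]\triangle[c])=R([f]\triangle[c])+\sigma\Delta(f)-|\Delta(c)|.\tag{11}$$

Let $b$ be the earliest member such that $b$ and all later members have $|\Delta|\le v$. Either $b$ starts the sequence and is $\emptyset$ or $\Omega$, or its predecessor is an itemset on a member of $G$. So $b$ is either not an itemset, or an itemset on a member of $G^+$. In both cases, (10) gives
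$$|\hat P(b)-P(b)|\le\eta/4.\tag{12}$$

*From the border to the candidate.* Let $b_j$ be the later of $b$ and $f_j$ in the sequence, so that $b_0=b$. Both $b_j$ and $c$ lie between $s_j$ and $t_j$, and $|\Delta(b_j)|\le v$. Thus (11) gives
$$P([b_j]\triangle[c])\le u_j+g\qquad(0\le j\le J).\tag{13}$$
By monotonicity, $[b]\triangle[c]$ is the disjoint union of the events $E_j=[b_{j-1}]\triangle[b_j]$ for $1\le j\le J$ and the event $E_c=[b_J]\triangle[c]$.

If $b$ comes after $f_j$, then $E_j$ is empty. Otherwise $b_{j-1}$ and $b_j$ are endpoints of nodes of $T_j$. In both cases $E_j$ is a link of level $j$, and (13) gives $P(E_j)\le2u_j+g$. Apply Lemma 2 with $\mu=R$, $\nu=P$ and $y=B_0$. Except with probability $\delta/10$, for all candidates at once,
$$\sum_{j=1}^J|\hat P(E_j)-P(E_j)|\le(\eta+g)/4.\tag{14}$$

There is one event $E_c$ per candidate. It does not depend on $\hat P$, and $P(E_c)\le\eta+g$ by (13). Apply (6) with $y=B_0+\ln(2+2|\mathcal C|)$, for which $y/N\le\eta/100$. Except with probability $\delta/10$, for all candidates at once,
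$$|\hat P(E_c)-P(E_c)|\le\sqrt{2(\eta+g)\eta/100}+\eta/100\le(\eta+g)/4.\tag{15}$$
Adding (12), (14) and (15) proves (9). ∎

**Theorem 5.** *If $\|R-Q\|\le5\eta$ and (9) holds, then the returned collection $H$ is a solution.*

*Proof.* The function $z\mapsto z+\frac12\max\{0,v-z\}$ is increasing. So (9) gives, for every $I$,
$$L(I)\le\mathcal I_R(I)+\eta+\tfrac12\max\{0,\ v-\mathcal I_R(I)\}.\tag{16}$$

*Claim.* For every $I'\in G$, a score of at least $\mathcal I_R(I')-\frac52\eta$ is reached either by $I'$ itself or by at least $n$ attribute sets.

Scores are nonnegative, so we may assume $\mathcal I_R(I')>\eta$. Let $c$ be an itemset on $I'$ with $|\Delta(c)|=\mathcal I_R(I')\ge v$. Define $\sigma$ and $f=f_J$ as in Lemma 5. If $|f\triangle c|\le a$, then $c$ is a candidate, and (9) gives $L(I')\ge\mathcal I_R(I')-\eta$.

Otherwise, choose $Y\subseteq f\triangle c$ with $|Y|=a$. Consider the $2^a\ge n$ patterns $c'=f\triangle Y'$ with $Y'\subseteq Y$. They lie between $f$ and $c$, so identity (11) also holds for them. Its left side is nonnegative and $R([c']\triangle[c])\le\eta$. Hence
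$$\sigma\Delta(c')\ge\mathcal I_R(I')-\eta>0.$$
So these patterns are itemsets, and therefore candidates. They are subsets of the largest one among them, so their attribute sets are distinct. Each has $|\Delta(c')|\ge v-\eta$, so its error in (9) is at most $\frac32\eta$. This proves the claim.

We now show that $\mathcal I_R(I')-\mathcal I_R(I)\le7\eta$ for all $I\in H$ and $I'\notin H$. This is clear if $H=G$. Otherwise the largest value of $\mathcal I_R$ outside $H$ is attained in $G\setminus H$, so we may take $I'\in G\setminus H$.

Since $H$ has the $n$ largest scores, either alternative of the claim gives $L(I)\ge\mathcal I_R(I')-\frac52\eta$. Suppose that $z=\mathcal I_R(I')-\mathcal I_R(I)$ is positive. From (16) and $v\le\mathcal I_R(I')$ we get $z-\frac52\eta\le\eta+z/2$, that is, $z\le7\eta$.

Finally, $|\mathcal I-\mathcal I_R|\le5\eta$ everywhere. So $\mathcal I(I')-\mathcal I(I)\le17\eta\le\varepsilon$. ∎

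For $n=1$, Equation (16) and the claim also give $|\max_IL(I)-\max_I\mathcal I(I)|\le\frac{15}2\eta$. This is the second remark after Theorem 1.

The exceptional events of Lemma 4 have total probability at most $\sum_{i\ge0}2(\delta/10)^{2^i}\le2\delta/9$. Those of Theorem 4 and Lemma 5 add at most $4\delta/10$. The sum is less than $\delta$, so Theorems 4 and 5 establish Theorem 1. ∎

## B. PROOF OF THEOREM 2

We use two observations here and in Appendix C.

First, by (1), every solution contains a set whose interestingness is within $\varepsilon$ of the maximum.

Second, we may assume that the algorithm draws exactly $N$ records and works for every distribution $P$. Indeed, $P$ is a limit of distributions of finite databases. Along a subsequence, the set of solutions is constant. These solutions are also solutions for $P$, because (1) is a closed condition. The output probabilities are continuous in $P$.

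### B.1 Independent Hidden Perturbations Cannot Be Exploited

For a signed measure $\xi$, write $\|\xi\|_*=\max_E|\xi(E)|$, where $E$ ranges over all events.

**Lemma 6.** *Let $P=Q+\sum_{p=1}^K\xi_p$ be a random distribution, where each $\xi_p$ has total mass 0 and $\|\xi_p\|_*\le\beta$. Let $\mathcal O$ be an observation. Assume that:*

1. *$K\ge10^5\ln(2n)$ and $K\beta\ge6\varepsilon$;*
2. *$\max_I\mathcal I(I)\ge K\beta/2$ with probability at least $0.9$;*
3. *the $\xi_p$ are independent given $\mathcal O$, and $\mathbb E\|\mathbb E[\xi_p\mid\mathcal O]\|_*\le\beta/100$ for every $p$.*

*Then an algorithm that sees only $\mathcal O$ returns a solution with probability at most $0.16$.*

*Proof.* Condition on $\mathcal O$ and on the algorithm's coins, so that its output $H$ is fixed. Let
$$\zeta=\sum_p(\xi_p-\mathbb E[\xi_p\mid\mathcal O]),\qquad V_I=\max_{\mathrm{att}(c)=I}|\zeta(c)|.$$
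The itemsets on $I$ partition the records, so $\sum_c\xi_p(c)^2\le\beta\sum_c|\xi_p(c)|\le2\beta^2$. By conditional independence, $\mathbb EV_I^2\le2K\beta^2$.

One $\xi_p$ can change $V_I$ by at most $2\beta$. The first inequality of (7) therefore gives
$$\mathbb E\max_{I\in H}V_I\le\beta\sqrt{2K}+\beta\sqrt{2K\ln n}\le K\beta/100.$$
We have $\mathcal I(I)\le V_I+\sum_p\|\mathbb E[\xi_p\mid\mathcal O]\|_*$. Removing the conditioning yields $\mathbb E\max_{I\in H}\mathcal I(I)\le K\beta/50$.

On the event in condition 2, a solution has $\max_{I\in H}\mathcal I(I)\ge K\beta/2-\varepsilon\ge K\beta/3$. By Markov's inequality, this has probability at most $0.06$. ∎

### B.2 Every Wide Network Admits Such Perturbations

Let $C$ be a sufficiently large absolute constant. Put $d=d_Q(C\varepsilon)\ge C\ln(2n)$, and let $N\le d/(C^3\varepsilon^2)$. We construct a random $P$ that satisfies Lemma 6, with an observation that includes $N$ draws from $P$. This proves Theorem 2.

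**A greedy order.** Choose $u\ge C\varepsilon$ with $u\,k_Q(u)=d$, and put $k=k_Q(u)-1\ge d/(2u)$. By Definition 3, there is a pattern $c$ all of whose subsets $s$ with $|s|\le k$ have $Q(s)-Q(c)>u$.

Order the items of $c$ as $x_1,x_2,\dots$, each time taking the item that lowers the probability most. Write $c_i=\{x_1,\dots,x_i\}$ and
$$F_i=[c_{i-1}]\setminus[c_i],\qquad g_i=Q(F_i),\qquad r_i=Q(c_i)-Q(c).$$
The cells $F_i$ are disjoint, the gains $g_i$ are nonincreasing, and
$$Q([c_{i-1}]\setminus[\{x_{i'}\}])\le g_i\qquad\text{for all }i'\ge i.\tag{17}$$
Since $r_k>u$,
$$\frac1u>\sum_{i=0}^{k-1}\Big(\frac1{r_{i+1}}-\frac1{r_i}\Big)\ge\sum_{i=0}^{k-1}\frac{g_{i+1}}{r_i^2}.$$
So for some $i_0<k$, the number $r=r_{i_0}>C\varepsilon$ satisfies $g_{i_0+1}\le r^2/(ku)\le2r^2/d$.

From now on we consider only indices $i>i_0$. Their gains sum to $r$. Put
$$\lambda=2C^2\varepsilon^2/d,\qquad q_\ell=(3/4)^\ell\cdot2r^2/d\quad(\ell\ge0).$$
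The *tail* is the set of indices with $g_i\le\lambda$. For each $\ell$ with $q_\ell>\lambda$, *band* $\ell$ is the set of indices with $\frac34q_\ell<g_i\le q_\ell$. The tail and the bands are intervals, and together they cover all indices.

**Case (a): the gains in the tail sum to $r'\ge r/2$.** Let $s$ be the prefix that precedes the tail, and let $F=[s]\setminus[c]$, so that $Q(F)=r'$. Put $K=\lfloor r'/(20\lambda)\rfloor$ and $\beta=r'/K$.

We have $r'/(20\lambda)\ge d/(80C\varepsilon)\ge d/80$. Hence $K\ge d/160$ and $\beta\le40\lambda$. Also $K\beta\ge C\varepsilon/2$. So condition 1 holds.

Draw $Y_1,\dots,Y_K$ independently from $Q(\cdot\mid F)$, and put
$$\xi_p=\beta\big(\mathbf 1_{Y_p}-Q(\cdot\mid F)\big),$$
where $\mathbf 1_Y$ is the unit mass at $Y$. Thus $P$ equals $Q$ outside $F$, and on $F$ it consists of $K$ atoms of mass $\beta$.

Let $c^*$ consist of those items of $c$ that are contained in every $Y_p$. Then $s\subseteq c^*\subseteq c$ and
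$$P(c^*)-Q(c^*)=r'-Q(F\cap[c^*]).$$
A fixed record of $F$ misses some item $x\in c\setminus s$. It can lie in $[c^*]$ only if some $Y_p$ also misses $x$. By (17), this has probability at most $K\lambda/r'\le1/20$. So $\mathbb E\,Q(F\cap[c^*])\le r'/20$, and Markov's inequality gives condition 2.

Let $\mathcal O$ consist of the $N$ records together with, for each record in $F$, the index of the atom it came from. These indices are independent of $Y_1,\dots,Y_K$. Given $\mathcal O$, the atoms that were drawn are known, and the others are independent with their original distribution. So $\mathbb E[\xi_p\mid\mathcal O]=0$ unless atom $p$ was drawn. That has probability at most $N\beta\le80/C\le1/100$, which gives condition 3.

**Case (b): the gains in the tail sum to less than $r/2$.** The bands then carry more than $r/2$. Since $\sum_\ell\sqrt{dq_\ell}<11r$, some band, with upper limit $q$, has total gain at least $\sqrt{dq}/22$. Here $\lambda<q\le2/d$.

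This band has at least $\sqrt{d/q}/22$ indices. From its cells we can therefore form
$$K\ge\sqrt{d/q}/66\ge d/96$$
disjoint pairs. Put $\beta=6\varepsilon/K$. Condition 1 holds, and
$$\frac{\beta^2}q\le\frac{396^2\varepsilon^2}d,\qquad\frac\beta q\le\frac{396\,\varepsilon}{\sqrt{d\lambda}}\le\frac14.\tag{18}$$
For the $p$-th pair $(F,F')$, take an independent uniform sign $\sigma_p$ and put
$$\xi_p=\sigma_p\beta\big(Q(\cdot\mid F)-Q(\cdot\mid F')\big).$$
One cell of each pair is raised by $\beta$ and the other is lowered. By (18), each of them keeps mass at least $q/2$.

Let $s$ be the prefix that precedes the band. Let $c^*$ consist of $s$ and the items $x_i$ of the $K$ lowered cells, and put $U=[s]\setminus[c^*]$. The event $U$ contains all lowered cells. By (17) and $g_i>\frac34q$, the rest of $U$ has $Q$-mass at most $Kq/4$.

We have $P-Q\le\frac{4\beta}{3q}Q$ pointwise. Also $P(s)=Q(s)$, because all cells of the band lie in $[s]$. Hence
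$$P(c^*)-Q(c^*)=Q(U)-P(U)\ge K\beta-\frac{4\beta}{3q}\cdot\frac{Kq}4=\frac23K\beta.$$
This gives condition 2.

Let $\mathcal O$ be the $N$ records. The probability of each record depends on at most one sign, so the signs are independent given $\mathcal O$. The quantity $\mathbb E|\mathbb E[\sigma_p\mid\mathcal O]|$ equals the total variation distance between the laws of $\mathcal O$ under $\sigma_p=1$ and $\sigma_p=-1$.

With the other signs fixed, the two distributions of one record have $\chi^2$-divergence at most $2(2\beta)^2/(q/2)=16\beta^2/q$. We use $\mathrm{KL}\le\chi^2$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [18], and convexity of the total variation distance. Together with (18), these give
$$\mathbb E|\mathbb E[\sigma_p\mid\mathcal O]|\le\sqrt{8N\beta^2/q}\le\sqrt{8\cdot396^2/C^3}\le1/100.$$
This is condition 3, and Theorem 2 follows. ∎

## C. PROOF OF THEOREM 3

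**Upper bound.** Here $M=2m$ and $W=O(1/\gamma)$, so $\Lambda(W)=O(\gamma^{-1}\log(\gamma m))$. The assumption on $n$ gives $\ln n\le\gamma^{-1}\ln(\gamma m)$ and $\Lambda(\lceil\log_2n\rceil)=O(\Lambda(1/\gamma)/\varepsilon)$. The bound follows from (4).

**Lower bound.** Let the attributes be independent under $Q$, each equal to zero with probability $\gamma$. This network is $\gamma$-noisy. Put $k=\lfloor1/\gamma\rfloor$ and $\theta=12\varepsilon\le1/2$. For a set $S$ of $k$ attributes, let $P_S$ be the product distribution in which the probability of zero is lowered to $\gamma(1-\theta)$ on $S$.

For Bernoulli distributions, $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. Hence both $\mathrm{KL}(P_S\|Q)$ and $\mathrm{KL}(Q\|P_S)$ are at most $4k\gamma\theta^2\le4\theta^2$.

Let the data follow $P_S$. The all-ones itemset on $S$ shows that
$$\mathcal I(S)\ge k\gamma\theta(1-\gamma)^{k-1}\ge\theta/(2e)\ge\theta/6.$$
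So every solution contains a set $I$ with $\mathcal I(I)\ge\theta/12$.

Every item has probability at most $1-\gamma/2$ under both distributions. Exchanging the factors of a product one at a time therefore gives
$$\mathcal I(I)\le|I\cap S|\,\gamma\theta\,(1-\gamma/2)^{|I|-1}.$$
It follows that $|I\cap S|\ge t$, where $t=\lceil1/(12\gamma)\rceil$. It also follows that $z=\gamma|I|$ satisfies $ze^{-z/2}\ge1/16$, so $|I|\le11/\gamma$.

Let $\mathcal E_S$ be the event that the output contains a set with these two properties. Under $P_S$, its probability is at least $1-\delta$.

For a fixed $I$ with $|I|\le11/\gamma$ and a uniformly random $S$,
$$\Pr[|I\cap S|\ge t]\le\binom{|I|}t\Big(\frac km\Big)^t\le\Big(\frac{360}{\gamma m}\Big)^t\le(\gamma m)^{-t/2}.$$
Now run the algorithm on data drawn from $Q$, and average over $S$. Since $n\le(\gamma m)^{t/4}$, there is an $S$ for which $\mathcal E_S$ has probability at most $p_0=(\gamma m)^{-t/4}<0.1$ under $Q$.

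For any event $E$, the data processing inequality gives $\mathrm{KL}(\mu\|\nu)\ge\mu(E)\ln(1/\nu(E))-\ln2$. Apply this to the two laws of a run with $N$ draws, first with $\mathcal E_S$, and then in the other direction with its complement:
$$4N\theta^2\ge\tfrac23\ln\tfrac1{p_0}-\ln2\ge\tfrac13\ln\tfrac1{p_0}\ge\frac{\ln(\gamma m)}{144\,\gamma},$$
$$4N\theta^2\ge0.9\ln\tfrac1\delta-\ln2\ge\tfrac14\ln\tfrac1\delta.$$
Averaging the two inequalities and substituting $\theta=12\varepsilon$ proves Theorem 3. ∎
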